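\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\FO}{\ensuremath{\mathrm{FO}}}
\newcommand{\MSO}{\ensuremath{\mathrm{MSO}}}
\newcommand{\CMSO}{\ensuremath{\mathrm{CMSO}}}
\newcommand{\Full}{\ensuremath{\CMSO[\sim,\lesssim,\sigma]}}
\newcommand{\Weak}{\ensuremath{\FO[\sim,\sigma]}}
\newcommand{\ESynth}{\ensuremath{\exists\textsc{Synth}}}
\newcommand{\ASynth}{\ensuremath{\forall\textsc{Synth}}}
\newcommand{\Proc}{\mathbb P}
\newcommand{\PS}{\Proc_{\mathrm S}}
\newcommand{\PE}{\Proc_{\mathrm E}}
\newcommand{\PM}{\Proc_{\mathrm{SE}}}
\newcommand{\ActS}{A_{\mathrm S}}
\newcommand{\ActE}{A_{\mathrm E}}
\newcommand{\EvS}{\Sigma_{\mathrm S}}
\newcommand{\EvE}{\Sigma_{\mathrm E}}
\newcommand{\EvC}{\Sigma_{\mathrm c}}
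\newcommand{\cls}{\mathcal C}
\newcommand{\strat}{\mathcal S}
\newcommand{\Attr}{\operatorname{Attr}}
\newcommand{\pile}{\operatorname{pile}}
\newcommand{\move}{\operatorname{move}}

\begin{document}
\title{Synthesis for data words over networks of processes:\\ a dichotomy for definable classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the synthesis problem on data words when the processes are the vertices of a finite undirected graph. Specifications are written in counting monadic second order logic (\CMSO), with access to the edges and to the order of actions within each process. For every \CMSO-definable class of such graphs, we show that the existence of a centralised winning strategy on some member of the class, or on all members, is decidable if and only if three quantities are bounded: the clique-width, the number of shared processes, and the rank of the cut between the private processes of the two players. If one of the last two is unbounded, first order specifications without any order are already undecidable. The case without edges answers a question of Grange and Lehaut.
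\end{abstract}

\section{Introduction}

Church's synthesis problem~\cite{Church} asks for a program, System, which meets a specification however its Environment behaves. B\"uchi and Landweber~\cite{BL} solved it for monadic second order specifications over a fixed finite alphabet. To handle any number of processes, B\'erard, Bollig, Lehaut and Sznajder~\cite{BBLS} moved the problem to data words, in which every action carries the name of the process where it occurs.

Two situations have been studied in this model. If the players share the processes, synthesis is undecidable, even for first order specifications which ignore the order of actions~\cite{BBLS}. If the processes are partitioned between the players, Grange and Lehaut~\cite{GL23} showed that the same logic is decidable. They also showed that decidability is lost when actions of different processes can be ordered, and asked what happens when only actions of the same process can be.

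In both situations the processes form a bare set. A specification cannot say that two machines are neighbours on a ring, that one has priority over another, or that a sensor is attached to a given motor. We therefore let the processes form a network which the specification can inspect, and we ask: \emph{on which classes of networks is synthesis decidable?} From this point of view the two known situations are extreme cases. In the partitioned one, nothing connects the two players. The shared one amounts to a perfect matching between them, since a shared process is a place where System acts, tied to a place where Environment acts.

We answer this question for all classes of networks definable in counting monadic second order logic, and for specifications in the same logic which may order the actions of each process. Synthesis is decidable exactly when satisfiability is decidable on the class and the \emph{interface} between the players is bounded. The latter means that, seen from the processes of one player, the processes of the other fall into boundedly many kinds. The criterion is the same whether one asks System to win on some network of the class or on all of them. As in~\cite{BBLS,GL23}, System is a single controller which sees the whole execution.

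The earlier decidability proofs hide a superfluous process among many identical ones. This cannot be done in a network, where processes are not interchangeable; on a path, for instance, the winner may depend on the parity of the length. Instead, we describe what a player can do with a network by finite trees, called patterns. A network with more patterns is better for its owner, having a given pattern is a definable property, and patterns are well-quasi-ordered. These three facts reduce synthesis to finitely many satisfiability tests and finite games.

\section{Preliminaries}

\paragraph*{Architectures.}
Fix a finite signature $\sigma$ of unary and binary relation symbols. An \emph{architecture} $G$ is a finite, possibly empty, $\sigma$-structure. Its elements are called \emph{processes}. Three further unary predicates partition the set $\Proc$ of processes into the private processes $\PS$ of System, the private processes $\PE$ of Environment, and the shared processes $\PM$. We speak of \emph{undirected graphs} when $\sigma$ has a single binary symbol, interpreted as a symmetric irreflexive relation. The setting of~\cite{BBLS,GL23} is $\sigma=\emptyset$.

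\paragraph*{Data words.}
Given a finite set of actions $A=\ActS\uplus\ActE$, the \emph{events} of the two players are
\[
\EvS:=\ActS\times(\PS\cup\PM)\qquad\text{and}\qquad\EvE:=\ActE\times(\PE\cup\PM).
\]
A \emph{data word} over $G$ is a finite or infinite word $w$ over $\Sigma:=\EvS\cup\EvE$. We write $w_p$ for the sequence of actions that $w$ performs on process $p$.

\paragraph*{Logics.}
A data word over $G$ is viewed as the structure obtained by adding to $G$ one element for each position. Each action is a unary predicate on positions. The equivalence $\sim$ has one class for each process, consisting of that process and its positions. The relation $x\lesssim y$ says that $x$ and $y$ are positions of the same process and that $x$ comes before $y$.

By \CMSO{} we mean monadic second order logic (\MSO) with predicates stating that the number of processes in a set is congruent to $r$ modulo $m$. The available relations are listed in brackets, while equality, the actions and $\PS,\PE,\PM$ are always allowed. Our largest logic is \Full{} and our smallest is \Weak.

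A class $\cls$ of finite structures is \emph{definable} if it is the class of finite models of a \CMSO{} sentence. It has \emph{decidable satisfiability} if one can decide whether a given \CMSO{} sentence holds in some member of $\cls$.

\paragraph*{Synthesis.}
We keep the semantics of~\cite{BBLS,GL23}. A \emph{strategy} is a map $\strat:\Sigma^*\to\EvS\cup\{\varepsilon\}$. A data word $w$ is \emph{compatible} with $\strat$ if $e=\strat(u)$ for every prefix $ue$ of $w$ with $e\in\EvS$, and if $\strat(w)=\varepsilon$ in case $w$ is finite. It is \emph{fair} if it has infinitely many System events or only finitely many prefixes $u$ with $\strat(u)\neq\varepsilon$. System \emph{wins $\varphi$ on $G$} if, for some strategy, all fair compatible data words satisfy $\varphi$.

Let $\mathcal L$ be a logic and $\cls$ a class of architectures. The following two problems take as input $A$ and a sentence $\varphi\in\mathcal L$.
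\begin{itemize}
\item $\ESynth(\mathcal L,\cls)$: does System win $\varphi$ on some $G\in\cls$?
\item $\ASynth(\mathcal L,\cls)$: does System win $\varphi$ on every $G\in\cls$?
\end{itemize}

\paragraph*{Interface.}
The \emph{interface matrix} of $G$ has a row for each $p\in\PS\cup\PM$ and a column for each $q\in\PE\cup\PM$. Its entry at $(p,q)$ records which of the statements $p=q$, $R(p,q)$ and $R(q,p)$ are true, where $R$ ranges over the binary symbols of $\sigma$. The \emph{interface width} of $G$ is the number of distinct rows plus the number of distinct columns. A class has \emph{bounded interface} if this width is bounded on it.

Because of equality, shared processes have pairwise distinct rows. Hence a class of undirected graphs has bounded interface if and only if both $|\PM|$ and the rank of the adjacency matrix between $\PS$ and $\PE$ are bounded. Two trees, one for each player, have a bounded interface if they are joined by boundedly many edges, and also if they are joined by all possible edges. They do not if they are joined by arbitrarily large matchings. For linearly ordered private processes, the interface is bounded exactly when the owner changes boundedly often along the order.

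\paragraph*{Known results.}
The earlier results on this model concern $\ESynth$ with $\sigma=\emptyset$. For $\FO[\sim]$, the problem is decidable when $|\PE|$ and $|\PM|$ are fixed~\cite{BBLS}, and when $\PM=\emptyset$~\cite{GL23}. It is undecidable when all processes are shared~\cite[Theorem~17]{BBLS}. With the global order on positions, it is undecidable even for two variables and $\PM=\emptyset$~\cite{GL23}, which is why we only use $\lesssim$. The case of $\FO^2[\lesssim]$ with partitioned processes is proposed at the end of~\cite{GL23}. In~\cite{GL24}, the same authors prove decidability for a fragment called prefix first order logic, and leave $\FO[\lesssim]$ open.

Satisfiability on graphs is well understood. For each $k$, the class of vertex-labelled graphs of clique-width at most $k$ has decidable satisfiability~\cite{CE}. Conversely, a class of undirected graphs with decidable satisfiability has bounded clique-width. This is the theorem of Courcelle and Oum~\cite{CO}, which establishes the \CMSO{} version of a conjecture of Seese. Definable classes of bounded clique-width have been used as topologies in parameterised model checking~\cite{AKRSV}. The synthesis of local controllers for token-passing networks, a different problem from ours, is studied in~\cite{JB}.

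\paragraph*{Contributions.}
Our main result is the following classification; see also Table~\ref{tab:results}.

\begin{theorem}\label{th:main}
Let $\cls$ be a definable class of architectures. The following are equivalent:
\begin{enumerate}
\item $\ESynth(\Full,\cls)$ is decidable;
\item $\ASynth(\Full,\cls)$ is decidable;
\item $\cls$ has bounded interface and decidable satisfiability.
\end{enumerate}
If $\cls$ consists of undirected graphs, these conditions hold if and only if $\cls$ has bounded interface and bounded clique-width.
\end{theorem}

\begin{proof}
Theorem~\ref{th:dec} shows that (3) implies (1) and (2). By Theorem~\ref{th:undec}, each of (1) and (2) implies that the interface is bounded. Each also implies that satisfiability is decidable. Indeed, if $\xi$ speaks only about the architecture, then System wins $\xi$ on $G$ exactly when $G\models\xi$, so it suffices to submit $\xi$ to the first problem or $\neg\xi$ to the second. The last statement follows from the two results on clique-width recalled above.
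\end{proof}

For $\sigma=\emptyset$ we obtain decidability for $\MSO[\sim,\lesssim]$ with arbitrarily many private processes and boundedly many shared ones. This covers the cases left open in~\cite{GL23,GL24}. We also show that the two quantifiers cannot be mixed: it is undecidable whether some System network wins against all Environment networks, even on rooted forests with no edge between the players (Theorem~\ref{th:mixed}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\small
\begin{tabular}{|l|c|c|}
\hline
Architectures $\backslash$ Logic & \Weak & \Full\\
\hline
no edges, partitioned & decidable~\cite{GL23} & \textbf{decidable} (Th~\ref{th:dec})\\
no edges, shared & undecidable~\cite{BBLS} & undecidable~\cite{BBLS}\\
bounded interface, bounded clique-width & \textbf{decidable} (Th~\ref{th:dec}) & \textbf{decidable} (Th~\ref{th:dec})\\
bounded interface, unbounded clique-width & not classified here & undecidable, by~\cite{CO}\\
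unbounded interface & \textbf{undecidable} (Th~\ref{th:undec}) & \textbf{undecidable} (Th~\ref{th:undec})\\
\hline
\end{tabular}
\caption{The problem $\exists$\textsc{Synth} on definable classes of undirected graphs. Bold entries are proved here, and hold for $\forall$\textsc{Synth} too.}
\label{tab:results}
\end{table}

\section{\texorpdfstring{\Full}{CMSO} with a bounded interface between players}

We first remove the details of scheduling and cut architectures along the interface. We then study games in which one player owns a private graph, and determine when this graph can be replaced by another. The algorithm comes last.

\subsection{Separating the players}

Given a complete deterministic automaton over $A$ with state set $Q$, and a word $u$, let $\lim(u)\subseteq Q$ be the set of states visited infinitely often if $u$ is infinite, and the singleton of the last state if $u$ is finite. The first lemma is an instance of the composition method~\cite{Shelah}.

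\begin{lemma}\label{lem:normal}
From $\varphi\in\Full$ one can compute such an automaton, and a \CMSO{} sentence $\psi$ about architectures labelled by subsets of $Q$, with the following properties. A data word $w$ over $G$ satisfies $\varphi$ if and only if $G$, with each process $p$ labelled by $\lim(w_p)$, satisfies $\psi$. Moreover, $\lim(u)$ is a singleton if and only if $u$ is finite.
\end{lemma}

\begin{proof}
Eliminate first order variables in the usual way. The atoms are then inclusions, counting predicates, and statements that a relation holds for some choice of elements in given sets. A set $X$ is described by $X\cap\Proc$ and by a set of positions in each $w_p$. For an \MSO{} formula $\theta$ on words, let $[\theta]$ be the set of processes $p$ such that $w_p$, with these sets of positions, satisfies $\theta$.

By induction, every formula is effectively equivalent to a \CMSO{} formula on $G$ with finitely many extra predicates $[\theta_1],\dots,[\theta_m]$. This is immediate for atoms and Boolean connectives. To translate $\exists X$, guess $X\cap\Proc$ and, for each process, a truth value for each $\theta_j$. Check that each process belongs to $[\exists X\bigwedge_j\pm\theta_j]$, with the signs guessed for it. Then evaluate the translated subformula on the guessed values. This is correct because the parts of $X$ in different processes can be chosen independently.

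For the sentence $\varphi$, the $\theta_j$ are sentences. By the theorems of B\"uchi and McNaughton (see~\cite{Thomas}), each is recognised by a deterministic automaton on finite words and by a deterministic Muller automaton on infinite words. Take the product of all these automata and of a counter of the length modulo~$2$. Then $\lim(u)$ is a singleton only for finite $u$, and it determines the truth value of each $\theta_j$.
\end{proof}

Next we turn the fair semantics into a game played in rounds. Fix $G$ and $\varphi$. Choose a set $\EvC\subseteq\Sigma$ of \emph{common} events, and call the other events \emph{private}. We require that the truth of $\varphi$ in a data word depends only on three subsequences: the private events of System, the private events of Environment, and the common events. Two choices will be used:
\begin{itemize}
\item for any $\varphi\in\Full$, the set of events on shared processes;
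\item if $\varphi$ does not use $\lesssim$, the empty set.
\end{itemize}

The \emph{round game} has rounds $i=1,2,\dots$ In round $i$, System picks a finite word $x_i$ of its private events and a \emph{proposal} $s_i\in(\EvC\cap\EvS)\cup\{\varepsilon\}$. Environment then picks a finite word $y_i$ of its private events and an \emph{answer} $t_i\in\{s_i,\varepsilon\}\cup(\EvC\cap\EvE)$. The round is \emph{quiet} if $s_i=\varepsilon$, \emph{granted} if $t_i=s_i\neq\varepsilon$, and \emph{refused} otherwise. Put $x=x_1x_2\cdots$, $y=y_1y_2\cdots$ and $t=t_1t_2\cdots$. The play is \emph{fair} if
\begin{itemize}
\item[(F1)] infinitely many rounds are not refused, and
\item[(F2)] if $x$ is finite and finitely many rounds are granted, then finitely many rounds are refused.
\end{itemize}
System wins the play if it is unfair, or if the data words with subsequences $x,y,t$ satisfy $\varphi$. This condition is Borel by Lemma~\ref{lem:normal}, so the game is determined~\cite{Martin}. When $\EvC=\emptyset$ all plays are fair, and the players simply take turns in playing finite words.

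\begin{lemma}\label{lem:round}
System wins $\varphi$ on $G$ if and only if System wins the round game.
\end{lemma}

\begin{proof}
Let $\pi$ be a winning strategy of System in the round game. We first describe how System behaves in a sequence of \emph{steps}. In a step, System makes an offer $o\in\EvS\cup\{\varepsilon\}$, and Environment appends some $r\in\{o\}\cup\EvE$ to the data word.

System keeps a queue, initially empty, and a mode, \emph{normal} or \emph{flush}, initially normal. At step $i$ it obtains $(x_i,s_i)$ from $\pi$ and adds $x_i$ to the queue. It offers $s_i$ in normal mode, and the head of the queue in flush mode. It reports to $\pi$ that $y_i=r$ if $r$ is a private event of Environment, and that $t_i=r$ if $r$ is common; values not set in this way are $\varepsilon$. The mode goes from normal to flush after a round which is not refused, provided the queue is nonempty. It returns to normal when the head of the queue is played, and this event then leaves the queue.

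Consider an infinite sequence of steps with infinitely many System events or finitely many nonempty offers. Flush mode cannot last forever, and neither can a succession of refused rounds in normal mode. So infinitely many rounds in normal mode are not refused. This gives (F1), and shows that every queued event is played. The data word therefore has subsequences $x,y,t$. If $x$ is finite and finitely many rounds are granted, there are finitely many System events. The offers are then eventually empty, so eventually the mode is normal and the rounds are quiet. This gives (F2), and hence $\varphi$ holds.

To obtain a strategy $\strat$, we attach a finite sequence of steps $h(u)$ to each finite history $u$ that follows $\strat$, with $h(\varepsilon)$ empty. Extend $h(u)$ by steps with $o=r=\varepsilon$ for as long as System offers $\varepsilon$. If this leads to a sequence $h'$ after which System offers $o\neq\varepsilon$, put $\strat(u)=o$. Otherwise put $\strat(u)=\varepsilon$ and $h'=h(u)$. For an event $e$, let $h(ue)$ be $h'$ followed by the step with offer $\strat(u)$ and $r=e$. A fair compatible data word $w$ then arises from an infinite sequence of steps of the kind considered above; if $w$ is finite, we complete $h(w)$ by empty steps. Thus $\strat$ is winning.

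Now let $\pi$ be a winning strategy of Environment in the round game, and let $\strat$ be any strategy. We build a data word $w$, starting from $\varepsilon$ and using a queue. Round $i$ goes as follows.
\begin{enumerate}
\item Let $(x_i,s_i)$ be $(\strat(w),\varepsilon)$ if $\strat(w)$ is a private event, and $(\varepsilon,\strat(w))$ otherwise.
\item Obtain $(y_i,t_i)$ from $\pi$. Append $x_it_i$ to $w$, and $y_i$ to the queue.
\item If $x_it_i$ contains a System event, or if now $\strat(w)=\varepsilon$, move the head of the queue (if any) to the end of $w$.
\end{enumerate}
All System events in $w$ are those prescribed by $\strat$. As $\pi$ is winning, the play is fair. A round which is not refused either appends a System event or starts with $\strat(w)=\varepsilon$. In the first case it ends with a removal from the queue or with an empty queue. In the second case the previous round, if any, did so. By (F1), every queued event is thus appended. So the limit word has subsequences $x,y,t$, and it violates $\varphi$.

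If this word has infinitely many System events, it is fair and compatible. Otherwise, by (F2), every late enough round starts with $\strat(w)=\varepsilon$. Each event appended in such a round follows a prefix on which $\strat$ is $\varepsilon$, and if the limit word is finite then $\strat$ is $\varepsilon$ on it. The word is again fair and compatible, so $\strat$ is not winning. Determinacy concludes the proof.
\end{proof}

We now cut architectures. A \emph{frame} is an architecture $F$, whose elements we call \emph{ports}. A \emph{System network} over $F$ is a finite $\sigma$-structure in which each element is labelled by a private System port. \emph{Environment networks} are defined in the same way. From a System network $N$ and an Environment network $M$ we build an architecture $F(N,M)$. Its private processes are the elements of $N$ and of $M$. Its shared processes are those of $F$, each being its own port. Inside $N$ and inside $M$ the relations are unchanged, and every other tuple is related as its ports are in $F$.

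An architecture $G$ of interface width $m$ has this form for a frame with at most $m$ ports. Indeed, choose in $\PS$ one process for each row which occurs there, and in $\PE$ one process for each column which occurs there. Let $F$ be induced by these processes and the shared ones.

The structure $F(N,M)$ is defined without quantifiers from a disjoint union. The Feferman--Vaught theorem for \CMSO{}~\cite{CE,Makowsky} therefore gives the following.
\begin{itemize}
\item[(FV)] Given $F$ and a \CMSO{} sentence about (possibly labelled) architectures, one can compute two finite lists of \CMSO{} sentences such that the truth of the given sentence in $F(N,M)$ is a computable function of the truth values of the first list in $N$, those of the second list in $M$, and the labels of the shared processes.
\end{itemize}

\begin{lemma}\label{lem:product}
Let $\cls$ be definable, with bounded interface and decidable satisfiability. Up to isomorphism, $\cls$ is a finite union of classes $\{F(N,M):N\in\mathcal N,\ M\in\mathcal M\}$, where $\mathcal N$ and $\mathcal M$ are nonempty definable classes of networks with decidable satisfiability.
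\end{lemma}

\begin{proof}
Finitely many frames suffice for $\cls$. For each of them, apply (FV) to the sentence defining $\cls$, and group the networks of each player according to their truth values. Keep the pairs $(\mathcal N,\mathcal M)$ of nonempty groups which make the sentence true. This gives the decomposition.

A sentence $\xi$ has a model in $\mathcal N$ if and only if some $G\in\cls$ has a labelling by ports which exhibits it as $F(N,M)$ with $N\in\mathcal N$ and $N\models\xi$. This is a \CMSO{} property of $G$, so its satisfiability can be decided. The same holds for $\mathcal M$.
\end{proof}

\subsection{Games with a private board}

Fix a finite set $K$ of \emph{colours}. A \emph{loop} in a directed graph is a nonempty set of vertices which induces a strongly connected subgraph; every singleton is a loop. A \emph{component} is a maximal loop. A \emph{board} $B$ is a finite directed graph with an initial vertex and a map $c$ from loops to $K$. The \emph{limit} of an infinite path is the set of vertices it visits infinitely often, and the limit of a finite path is the singleton of its last vertex. Limits are loops.

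A \emph{context} $H$ is a finite directed graph without dead ends, with an initial vertex. Its vertices are called \emph{positions}. Each belongs to one of two players, the \emph{owner} and the \emph{opponent}, and every edge joins positions of different players. The context also has a winning condition $\Omega$, which is a set of pairs made of a set of positions and a colour.

The game $H[B]$ is played on pairs $(v,b)$ of a position and a vertex, starting from the initial pair. The player to whom $v$ belongs follows an edge of $H$. If this player is the owner, it also follows a finite, possibly empty, path in $B$. The owner wins if $(I,c(L))\in\Omega$, where $I$ is the set of positions seen infinitely often and $L$ is the limit of the whole path followed in $B$.

This condition ignores finite prefixes of a play. Moreover, a finite path matters only through its endpoints and its set of vertices. So $H[B]$ is a Muller game on a finite arena. By~\cite{BL}, one of the players has a finite-memory winning strategy, and one can compute which.

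We describe boards by two kinds of finite trees, both defined inductively.
\begin{itemize}
\item A \emph{loop pattern} has the form $k\langle Z\rangle$, where $k\in K$ and $Z$ is a finite, possibly empty, set of loop patterns. A loop $L$ \emph{satisfies} it if some loop $L_0\subseteq L$ has colour $k$ and satisfies every member of $Z$.
\item A \emph{pattern} has the form $z[\Theta]$, where $z$ is a loop pattern and $\Theta$ is a finite, possibly empty, set of patterns. A vertex $b$ \emph{satisfies} it if some component reachable from $b$ satisfies $z$, and the vertices of this component satisfy every member of $\Theta$.
\end{itemize}
A board satisfies a pattern if its initial vertex does. A loop inherits the loop patterns of its subloops, and a vertex inherits the patterns of the vertices it can reach.

Loop patterns are trees labelled by colours, and patterns are trees labelled by loop patterns. A tree with one node has height $1$. A pattern is \emph{$h$-bounded} if it and all its labels have height at most $h$. There are finitely many $h$-bounded patterns, and they can be listed.

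These trees are not new. They are the iterated labelled trees which Selivanov~\cite{Selivanov} uses to extend Wagner's hierarchy~\cite{Wagner} to regular partitions of infinite words, and Lemma~\ref{lem:wqo} below restates facts from that theory. What we need in addition is that patterns of bounded size control the outcome in an arbitrary context. We start inside one loop, with an induction in the style of McNaughton and Zielonka~\cite{McNaughton,Zielonka}.

A \emph{subarena} of $H$ is a nonempty set $U$ of positions, each of which has a successor in $U$. A loop $L$ \emph{wins} $U$ if the owner wins from every pair in $U\times L$ when $H$ is restricted to $U$ and the board to $L$. The starting vertex in $L$ is irrelevant, since the owner can go anywhere in $L$ in its first move. For the same reason, a loop wins $U$ as soon as one of its subloops does.

\begin{lemma}\label{lem:loop}
Let $U$ be a subarena, and let $L,L'$ be loops of two boards. If $L$ wins $U$, and $L'$ satisfies every loop pattern of height at most $|U|$ that $L$ satisfies, then $L'$ wins $U$.
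\end{lemma}

\begin{proof}
We use induction on $|U|$. All moves are taken within $U$. For $D\subseteq U$, let $\Attr(D)$ be the set of positions from which the owner can force a visit to $D$. If $U\setminus\Attr(D)$ is nonempty, it is a subarena which the owner cannot leave. It is then won by every loop which wins $U$.

Fix a finite-memory winning strategy from some pair in $U\times L$. Consider the finite graph of triples (position, vertex, memory state) reachable under this strategy, and a strongly connected component of this graph with no outgoing edge. Let $D$ be the set of positions occurring in it, and $L_0\subseteq L$ the set of vertices on the paths that the strategy follows in it. The opponent can reach this component and traverse each of its edges infinitely often. Hence $L_0$ is a loop and $(D,c(L_0))\in\Omega$. Moreover, $D$ is a subarena which the opponent cannot leave, and the strategy shows that $L_0$ wins $D$.

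Suppose $D\neq U$. Then $L$ wins $D$, and also $U\setminus\Attr(D)$ if this set is nonempty. By induction, so does $L'$. With $L'$, the owner uses the strategy for $U\setminus\Attr(D)$ as long as the play remains there. Once the play is in $\Attr(D)$, the owner forces it into $D$ and wins there. So $L'$ wins $U$.

Suppose $D=U$. Let $k=c(L_0)$, and let $Z$ be the set of loop patterns of height less than $|U|$ satisfied by $L_0$. Since $L$ satisfies $k\langle Z\rangle$, some loop $L_0'\subseteq L'$ has colour $k$ and satisfies all of $Z$. For $v\in U$, put $U_v=U\setminus\Attr(\{v\})$. The loop $L_0$ wins each nonempty $U_v$, so by induction $L_0'$ does too.

The owner now plays in $L_0'$ and keeps a target $v$, which runs cyclically through $U$. In $U_v$ it follows a winning strategy for $U_v$. In $\Attr(\{v\})$ it forces a visit to $v$, and then passes to the next target. After each change of target, it begins its next move on the board with a closed walk through all of $L_0'$. If the target changes finitely often, the play eventually follows a winning strategy in some $U_v$. Otherwise all of $U$ is visited infinitely often and the limit on the board is $L_0'$; the owner wins because $(U,k)\in\Omega$. So $L_0'$, and hence $L'$, wins $U$.
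\end{proof}

\begin{lemma}\label{lem:transfer}
Let $H$ be a context with at most $h$ positions. If the owner wins $H[B]$, and $B'$ satisfies every $(h+1)$-bounded pattern that $B$ satisfies, then the owner wins $H[B']$.
\end{lemma}

\begin{proof}
All patterns in this proof have labels of height at most $h+1$. For a vertex $b$ of either board, let $W(b)$ be the set of positions $v$ such that the owner wins from $(v,b)$. If $d$ is reachable from $b$, then $W(d)\subseteq W(b)$. In particular we may write $W(C)$ for a component $C$. The lemma follows from this claim, which we prove by induction on $n=|W(b)|$:
\begin{quote}
if a vertex $b'$ of $B'$ satisfies every pattern of height at most $n$ satisfied by the vertex $b$ of $B$, then $W(b)\subseteq W(b')$.
\end{quote}

The case $n=0$ is trivial. Otherwise, choose a last component $C$ among those reachable from $b$ with $W(C)=W(b)$. Thus $|W(d)|<n$ for every vertex $d\notin C$ reachable from $C$. Let $Z$ be the set of loop patterns of height at most $h$ satisfied by $C$, and $\Theta$ the set of patterns of height less than $n$ satisfied by its vertices. Put $z=c(C)\langle Z\rangle$. Then $b$ satisfies $z[\Theta]$. So $b'$ reaches a component $C'$ which satisfies all of $Z$ and whose vertices satisfy all of $\Theta$. By induction,
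\begin{equation}\label{eq:exit}
W(d)\subseteq W(C')\quad\text{for every $d\notin C$ reachable from $C$.}
\end{equation}
It suffices to show that $U=W(C)\setminus W(C')$ is empty. Suppose it is not, and let $v\in U$.

If $v$ belongs to the opponent, all its successors lie in $W(C)$, and at least one lies outside $W(C')$. If $v$ belongs to the owner, consider any move from $v$ and a vertex of $C$ to a pair $(v_1,d)$ with $v_1\in W(d)$; there is such a move. Then $v\in W(d)$, because from $(v,d)$ the owner can go to $(v_1,d)$ with the empty path. By~\eqref{eq:exit}, $d\in C$. Also $v_1\notin W(C')$, since otherwise $v\in W(C')$. Hence $v_1\in U$.

Thus $U$ is a subarena, and a winning strategy stays in $U\times C$ as long as the opponent stays in $U$. So $C$ wins $U$, and by Lemma~\ref{lem:loop} so does $C'$. In $H[B']$, starting in $U\times C'$, the owner can follow the resulting strategy until the opponent leaves $U$. If that happens, the new position lies in $W(C)\setminus U\subseteq W(C')$, and the owner wins from there. Hence $U\subseteq W(C')$, a contradiction.
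\end{proof}

\begin{lemma}\label{lem:wqo}
From a board $B$ one can compute a pattern $\tau_B$, satisfied by $B$, such that every board satisfying $\tau_B$ satisfies all the patterns that $B$ satisfies. In every infinite sequence $B_1,B_2,\dots$ of boards with colours in $K$, there are $i<j$ such that $B_j$ satisfies $\tau_{B_i}$.
\end{lemma}

\begin{proof}
For loops $L$ and components $C$ of $B$, define
\[
z_L=c(L)\big\langle\{z_{L_0}:L_0\subsetneq L\text{ is a loop}\}\big\rangle,\qquad
\tau_C=z_C\big[\{\tau_{C_0}:C_0\neq C\text{ is reachable from }C\}\big].
\]
Then $L$ satisfies $z_L$ and the vertices of $C$ satisfy $\tau_C$. Let $\tau_B=\tau_C$ for the component $C$ of the initial vertex.

We show by induction on $z$ that if $L$ satisfies $z$, then so does every loop $L'$ satisfying $z_L$. Let $z=k\langle Z\rangle$ be witnessed by $L_0\subseteq L$. Since $z_{L_0}$ is $z_L$ or one of its children, $L'$ satisfies $z_{L_0}$. A witness $L_0'\subseteq L'$ for this has colour $k$ and itself satisfies $z_{L_0}$. By induction it satisfies all of $Z$, as required.

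Similarly, suppose that the vertices of $C$ satisfy $z[\Theta]$, with witness $C_0$, and that a vertex $b'$ satisfies $\tau_C$. Then $b'$ satisfies $\tau_{C_0}$. A witness component satisfies $z_{C_0}$, hence $z$. Its vertices satisfy $\tau_{C_0}$, hence all of $\Theta$ by induction. This proves the first statement.

Kruskal's theorem~\cite{Kruskal} says that finite trees with labels in a well-quasi-order are well-quasi-ordered by homeomorphic embeddings which send each node to a node with an equal or larger label. Such embeddings preserve the ancestor relation. Now $L$ satisfies $z$ exactly when the nodes of $z$ can be assigned subloops of $L$ which have the prescribed colours and are weakly decreasing along branches. Composing with an embedding preserves this. So loop patterns are well-quasi-ordered by the relation $z\leq z'$ defined as ``every loop satisfying $z'$ satisfies $z$''.

In the same way, a vertex satisfies a pattern exactly when the nodes can be assigned components which are reachable from it, satisfy their labels, and respect reachability along branches. A second application of Kruskal's theorem, with labels ordered by $\leq$, gives $i<j$ such that $\tau_{B_j}$ implies $\tau_{B_i}$.
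\end{proof}

\subsection{From synthesis to satisfiability}

Fix a frame $F$ and a sentence $\varphi\in\Full$. Take the automaton and the sentence $\psi$ of Lemma~\ref{lem:normal}, and apply (FV) to $\psi$. To the list for System, add the sentence ``every label is a singleton''.

A System network $N$ defines a board $B_N$ as follows. The vertices are the maps from $N$ to $Q$, and the initial vertex sends every process to the initial state. An edge changes one coordinate by a transition of the automaton on a letter of $\ActS$. For a loop $L$ and a process $p$, let $L_p\subseteq Q$ be the projection of $L$ on coordinate $p$. The colour of $L$ is the vector of truth values of System's list in $N$, when each $p$ is labelled by $L_p$. The set of colours does not depend on $N$. The board $B_M$ of an Environment network is defined in the same way, from $\ActE$ and the other list.

\begin{lemma}\label{lem:context}
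From $M$ one can compute a context $H_M$ such that, for all $N$, System wins $\varphi$ on $F(N,M)$ if and only if the owner wins $H_M[B_N]$. From $N$ one can compute a context $H^N$ such that, for all $M$, System does not win $\varphi$ on $F(N,M)$ if and only if the owner wins $H^N[B_M]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:round} we may consider the round game in which the common events are those on shared processes. The sequence $x$ of private System events traces a path in $B_N$, and every path is traced by some sequence. If $L$ is the limit of this path, then $L_p=\lim(w_p)$ for all $p\in N$, where $w$ is any data word resulting from the play. The same holds for $y$ and $B_M$.

By (FV), the truth of $\varphi$ is determined by the colours of the two limits and by the sets $\lim(w_p)$ for shared $p$. The colour of the limit in $B_N$ also tells whether $x$ is finite. Given this, fairness depends only on which kinds of rounds occur infinitely often.

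Let System be the owner. A position of $H_M$ records whose turn it is, the last proposal, the kind of the last round, the states of the shared processes, the current vertex of $B_M$, and the set of vertices of the last path followed in $B_M$. The edges are given by the rules of the round game. By the above, the winner of a play is a computable function of the set of positions seen infinitely often and of the colour of the limit in $B_N$. This defines $\Omega$. Moves translate in both directions between the round game and $H_M[B_N]$, so the two games have the same winner.

The context $H^N$ is built in the same way, with Environment as the owner and with $B_N$ recorded in the positions. The second equivalence then follows from determinacy.
\end{proof}

\begin{lemma}\label{lem:definable}
From a pattern $\tau$ one can compute a \CMSO{} sentence which holds in a System network $N$ if and only if $B_N$ satisfies $\tau$. The same is true for Environment networks.
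\end{lemma}

\begin{proof}
View $Q$ as a directed graph, with the transitions on $\ActS$ as edges. A \emph{box} is a product $\prod_{p\in N}\Lambda_p$ of loops of $Q$. Since coordinates move independently, every box is a loop of $B_N$, reachability in $B_N$ holds coordinatewise, and the components of $B_N$ are the products of components of $Q$.

For a loop $L$, each projection $L_p$ is a loop of $Q$. So $\overline L=\prod_pL_p$ is the least box containing $L$. It has the same colour as $L$, and $L\mapsto\overline L$ preserves inclusion. When evaluating a loop pattern in a component, we may thus replace each witness $L$ by $\overline L$. In other words, it is enough to quantify over boxes.

A box is a labelling of $N$ by subsets of $Q$, so it can be quantified in \MSO. Inclusion, reachability and being a component are checked process by process. The colour of a box is defined by \CMSO{} formulas. The definition of satisfaction now translates into \CMSO{} by induction on $\tau$.
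\end{proof}

\begin{theorem}\label{th:dec}
Let $\cls$ be a definable class of architectures with bounded interface and decidable satisfiability. From $A$ and $\varphi\in\Full$ one can compute a finite set $\cls_0\subseteq\cls$ such that System wins $\varphi$ on some (respectively, every) member of $\cls$ if and only if it does so on some (respectively, every) member of $\cls_0$. Both $\ESynth(\Full,\cls)$ and $\ASynth(\Full,\cls)$ are decidable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:product}, it suffices to treat one class $\{F(N,M):N\in\mathcal N,\ M\in\mathcal M\}$. By Lemma~\ref{lem:definable}, we can decide whether $\mathcal N$, or $\mathcal M$, contains a network whose board satisfies a given Boolean combination of patterns. If so, we can find one by enumeration. We select networks in two stages.
\begin{enumerate}
\item Build a list $M_1,M_2,\dots$ of members of $\mathcal M$. As long as the board of some $M\in\mathcal M$ satisfies none of the patterns $\tau_{B_{M_i}}$ obtained so far, add such an $M$ to the list. By Lemma~\ref{lem:wqo} this stops, say with $M_1,\dots,M_r$. (Computing a finite basis from an oracle in this way is in the spirit of Valk and Jantzen~\cite{VJ}.)
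\item Let $h$ bound the number of positions of $H_{M_1},\dots,H_{M_r}$. For each set $\Theta$ of $(h+1)$-bounded patterns, choose a network $N_\Theta\in\mathcal N$ whose board satisfies all of $\Theta$, if there is one.
\end{enumerate}

Suppose that System wins on some $F(N,M)$. We show that it wins on one of the finitely many architectures $F(N_\Theta,M_i)$. Since the first stage has stopped, $B_M$ satisfies some $\tau_{B_{M_i}}$, and hence every pattern that $B_{M_i}$ satisfies. If System did not win on $F(N,M_i)$, the owner would win $H^N[B_{M_i}]$ by Lemma~\ref{lem:context}. By Lemma~\ref{lem:transfer} the owner would then win $H^N[B_M]$, so System would not win on $F(N,M)$. Hence System wins on $F(N,M_i)$; that is, the owner wins $H_{M_i}[B_N]$.

Let $\Theta$ be the set of $(h+1)$-bounded patterns satisfied by $B_N$. Then $N_\Theta$ exists, and by Lemma~\ref{lem:transfer} the owner wins $H_{M_i}[B_{N_\Theta}]$. So System wins on $F(N_\Theta,M_i)$.

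Lemmas~\ref{lem:context} and~\ref{lem:definable} are symmetric in the players. Exchanging their roles gives a second finite set, which contains an architecture where System does not win if the class contains one. Let $\cls_0$ be the union of the two sets. On each of its members, the winner is found by solving a finite Muller game.
\end{proof}

\section{Undecidability results}

We now show that an unbounded interface always leads to undecidability, whether or not the class is definable. We then show that Theorem~\ref{th:dec} does not extend to mixed quantification over the two networks.

No specification in this section uses $\lesssim$. We therefore work in the round game with $\EvC=\emptyset$, where the players alternately play finite words of their own events. It does not matter who starts. A player who wins when moving second also wins when moving first, by passing once. A player who wins when moving first also wins when moving second, by treating the first two moves of the other player as a single move.

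Let $\overline G$ be $G$ with $\PS$ and $\PE$ exchanged. Let $\overline\varphi$ be $\varphi$ with these predicates exchanged, and with the two sets of actions handed to the opposite players. By Lemma~\ref{lem:round} and determinacy,
\begin{equation}\label{eq:mirror}
\text{System wins $\varphi$ on $G$}\iff\text{System does not win $\neg\overline\varphi$ on $\overline G$.}
\end{equation}

\subsection{Undecidability of \texorpdfstring{\Weak}{FO} with an unbounded interface}

The aim is to find many simulated shared processes inside any large interface. We refer to the processes in $\PS\cup\PM$ as \emph{rows} and to those in $\PE\cup\PM$ as \emph{columns}. A \emph{literal} is one of the formulas $x=y$, $R(x,y)$, $R(y,x)$ with $R\in\sigma$, or the negation of one of them.

Fix a literal $\rho$ and sets of rows $X_0\subseteq X$. The \emph{trace} of a column $y$ is $\{x\in X:\rho(x,y)\}$. For $x\in X$, let $Y_x$ be the set of columns whose trace is the least trace containing $X_0\cup\{x\}$; if there is no least such trace, $Y_x$ is empty. We call $(X,X_0)$ a \emph{$\rho$-link} of size $|X|$ if the sets $Y_x$, for $x\in X$, are nonempty and pairwise disjoint. Both this property and the relation $y\in Y_x$ are first order definable from $X$ and $X_0$.

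The next lemma is a variant of a known fact: a $0/1$ matrix with many distinct rows contains a large identity, co-identity or triangular submatrix~\cite{DOOV}. We prove it because we must also control the columns outside this submatrix.

\begin{lemma}\label{lem:link}
If $\cls$ has unbounded interface, there is a literal $\rho$ such that, for every $n$, some member of $\cls$ has a $\rho$-link of size $n$.
\end{lemma}

\begin{proof}
A set of rows $X=\{x_1,\dots,x_n\}$ yields a link in either of the following cases:
\begin{itemize}
\item[(a)] every singleton is a trace (take $X_0=\emptyset$);
\item[(b)] the traces containing $x_1$ are exactly the sets $\{x_1,\dots,x_i\}$ for $1\leq i\leq n$ (take $X_0=\{x_1\}$).
\end{itemize}
Both cases pass to nonempty initial segments of $X$, and $(\emptyset,\emptyset)$ is a link. As there are finitely many literals, it suffices to obtain, for each $n$, case (a) or (b) for some literal.

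A bound on the number of distinct rows of the interface matrix gives a bound on the number of distinct columns. So we may start from as many pairwise distinct rows as we wish. We number them $1,2,\dots$, and renumber them after each use of Ramsey's theorem. For $i<j$ there are a literal $\rho$ and a column $y_{ij}$ such that $\rho(i,y_{ij})$ holds and $\rho(j,y_{ij})$ fails. By Ramsey's theorem we may assume that $\rho$ is the same for all pairs. Through $\rho$, each column is now a word over $\{0,1\}$ indexed by the rows. Ramsey's theorem for triples leaves two possibilities.

In the first, no column reads $010$ or $101$ on any three rows. Every column then lies in $1^*0^*\cup0^*1^*$, and $y_{i,i+1}$ lies in $1^i0^+$. Deleting the last row gives case (b).

In the second, after negating $\rho$ if necessary, all rows $i<j<k$ have a column $y_{ijk}$ which reads $010$ on them. By Ramsey's theorem for quadruples, we may assume that the value of $y_{ijk}$ on any other row depends only on how this row compares with $i,j,k$. So there are bits $\alpha,\beta,\gamma,\delta$ such that every $y_{ijk}$ has the form
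\[
\alpha^*\ \underset{i}{0}\ \beta^*\ \underset{j}{1}\ \gamma^*\ \underset{k}{0}\ \delta^*.
\]
We claim that two of these four bits have the same value $e$, and enclose an index among $i,j,k$ with value $1-e$. This is clear if $\alpha=\gamma$, $\beta=\delta$ or $\alpha=\delta$. Otherwise $\alpha=\beta\neq\gamma=\delta$, and the pair with value $1$ encloses a $0$.

For $t=1,\dots,n$, give the enclosed indices consecutive values starting at $3t$. Put the remaining indices in $\{1,2\}$ if they are on the left, and in $\{3n+3,3n+4\}$ if they are on the right. Let $y_t$ be the resulting column, and $x_t$ the row given by the chosen index with value $1-e$. Then $y_t$ has value $1-e$ on $x_t$, and value $e$ on $x_s$ for all $s\neq t$. This is case (a), for $\rho$ or for its negation.
\end{proof}

\begin{theorem}\label{th:undec}
Let $\cls$ be any class of architectures with unbounded interface. Then $\ESynth(\Weak,\cls)$ and $\ASynth(\Weak,\cls)$ are undecidable.
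\end{theorem}

\begin{proof}
By~\cite[Theorem~17]{BBLS}, it is undecidable, given $A$ and $\varphi\in\FO[\sim]$, whether there is an $n$ such that System wins $\varphi$ with $n$ shared processes and no private one. Let $\Gamma_n$ be the round game for $\varphi$ on these $n$ processes, and take $\rho$ from Lemma~\ref{lem:link}.

Give System three new actions, the \emph{marks} $\mathsf{out}$, $\mathsf{in}$ and $\mathsf{first}$. A data word is \emph{well marked} if each row carries exactly one of these marks (possibly several times) and $(X,X_0)$ is a $\rho$-link, where $X$ is the set of rows marked $\mathsf{in}$ or $\mathsf{first}$, and $X_0$ is the set of rows marked $\mathsf{first}$.

A well marked data word describes an unordered data word whose processes, all shared, are the elements of $X$. The positions of $x\in X$ are the positions of $x$ with an action in $\ActS$, together with the positions of members of $Y_x$ with an action in $\ActE$. All other elements are discarded. This is a first order interpretation. So we can compute $\varphi'\in\Weak$ which says that the data word is well marked and that the word it describes satisfies $\varphi$.

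Suppose that System wins $\Gamma_n$. Choose $G\in\cls$ with a $\rho$-link of size $n$. System marks this link in its first move and follows its strategy for $\Gamma_n$. It reads the events of Environment on $Y_x$ as events on $x$, and ignores the others. This wins $\varphi'$ on $G$.

Suppose instead that Environment wins every $\Gamma_n$, and let $G\in\cls$. Environment passes until the data word is well marked. It then follows its strategy for $\Gamma_{|X|}$. It treats the events already played on $X$ with actions in $\ActS$ as the first move of System, and it plays its own events for $x$ on a fixed member of $Y_x$. The set of marks on each row stabilises after finitely many rounds. So if Environment waits forever, the final word is not well marked. If the marks change after Environment has started, some row carries two different marks forever. In the remaining case, the described word violates $\varphi$. Thus $\varphi'$ always fails.

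This proves that $\ESynth(\Weak,\cls)$ is undecidable. The class $\overline\cls=\{\overline G:G\in\cls\}$ also has unbounded interface. By~\eqref{eq:mirror}, $\ESynth(\Weak,\overline\cls)$ reduces to the complement of $\ASynth(\Weak,\cls)$, so the latter problem is undecidable too.
\end{proof}

\subsection{Undecidability of mixed quantification}

Let $\sigma$ consist of the child relation. For $n\in\mathbb N$ and a finite rooted tree $T$, let $G(n,T)$ be the architecture with $n$ isolated System processes, with the nodes of $T$ as Environment processes, and with no shared process. These architectures form a class to which Theorem~\ref{th:dec} applies. We show that one nevertheless cannot decide whether some $n$ works for all $T$.

\begin{lemma}\label{lem:packing}
The following problem is undecidable. Given an \MSO{} formula $\theta(X)$, is there an $n$ such that no finite rooted tree has pairwise disjoint sets of nodes $X_1,\dots,X_n$ all satisfying $\theta$?
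\end{lemma}

\begin{proof}
A \emph{token machine} has a finite control graph with an initial state, and manipulates tokens lying in piles $0,1,2,3,\bot$. A transition either performs $\move(i,j)$, which picks one token in pile $i$ and puts it in pile $j$, or performs a \emph{map} $f$, which sends all tokens of each pile $i$ to pile $f(i)$. An \emph{$n$-run} starts in the initial state with tokens $1,\dots,n$ in pile $0$.

We first show that it is undecidable whether some $n$ admits an infinite $n$-run, using a restart argument known for lossy counter machines~\cite{Mayr}. Take a Minsky machine with counters $1$ and $2$ whose initial state is not its halting state; the existence of a halting run is undecidable~\cite{Minsky}. Simulate each of its transitions by $\move(0,3)$ followed by one further operation: $\move(0,i)$ for an increment of counter $i$, $\move(i,0)$ for a decrement, and the map sending pile $i$ to $\bot$ for a zero test. From the halting state, \emph{restart}: send piles $1,2,3$ to pile $0$ and go to the initial state. These maps fix all piles not mentioned.

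A halting run of length $m$ can be repeated forever with $2m$ tokens. Conversely, in an infinite $n$-run, tokens are sent to $\bot$ only finitely often. There are infinitely many restarts, because pile $3$ grows at every simulated step. Between two late restarts all zero tests are correct, so we see a halting run. Note also that there is no infinite $0$-run.

A \emph{control tree} is a finite rooted tree whose non-root nodes are labelled by transitions, so that each branch spells a path from the initial state in the control graph. Each node thus has a control state. A set $X$ of nodes assigns a pile to each node. The root has pile $0$, and for a child $u$ of $v$ we put
\[
\pile_X(u)=
\begin{cases}
f(\pile_X(v))&\text{if the label of $u$ performs the map $f$,}\\
j&\text{if it performs $\move(i,j)$ and $u\in X$,}\\
\pile_X(v)&\text{otherwise.}
\end{cases}
\]
Call $X$ \emph{good} if the following holds for each node $v$ and each transition $\tau$ leaving its control state:
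\begin{itemize}
\item if $\tau$ performs a map, then $v$ has a child labelled $\tau$;
\item if $\tau$ performs $\move(i,j)$ and $\pile_X(v)=i$, then $v$ has a child in $X$ labelled $\tau$.
\end{itemize}

For $n\geq1$, we claim that some control tree has pairwise disjoint good sets $X_1,\dots,X_n$ if and only if all $n$-runs are finite. If they are, the tree of all $n$-runs is finite by K\H{o}nig's lemma. Let $X_k$ be the set of its nodes whose last step is a $\move$ that picks token $k$. These sets are good and pairwise disjoint.

Conversely, given such sets in a control tree, we can follow any $n$-run down the tree, so that at node $v$ each token $k$ lies in $\pile_{X_k}(v)$. For a map, take a child with the right label. When the run picks token $k$, take a child in $X_k$ with the right label. By disjointness, the piles of the other tokens do not change there. The length of the run is therefore bounded by the height of the tree. This proves the claim.

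Finally, we remove the labels. Number them from $1$, with an extra label for the root, and encode label $j$ by attaching $j$ new leaves to the node. The original nodes are then exactly the inner nodes. Let $\theta(X)$ say that the tree encodes a control tree in which $X$ is good. This is expressible in \MSO{} by guessing $\pile_X$. The instance $\theta$ is positive if and only if the Minsky machine has a halting run.
\end{proof}

\begin{theorem}\label{th:mixed}
Given $A$ and $\varphi\in\MSO[\sim,\sigma]$, both of the following are undecidable:
\begin{enumerate}
\item whether there is an $n$ such that System wins $\varphi$ on $G(n,T)$ for every $T$;
\item whether for every $n$ there is a $T$ such that System wins $\varphi$ on $\overline{G(n,T)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta$ be as in Lemma~\ref{lem:packing}, and give each player a single action. A process is \emph{active} if exactly one action has been played on it. A process can thus be activated and then deactivated, after which it is never active again. Let $X$ be the set of active Environment processes, and let $\varphi$ say:
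\begin{quote}
either some System process is active and $\theta(X)$ fails in the tree, or no System process is active and $X\neq\emptyset$.
\end{quote}
In every play, the set of active processes stabilises after finitely many rounds. We show that Environment wins on $G(n,T)$ if and only if $T$ has pairwise disjoint sets $X_1,\dots,X_n$ satisfying $\theta$.

Given such sets, Environment waits until some System process is active, and activates $X_1$. It then waits until none is active, deactivates $X_1$, and goes on in the same way with $X_2,X_3,\dots$ Each activation is triggered by a different System process, so $n$ sets suffice. After each move of Environment $\varphi$ is false, and hence it is false in the limit.

If there are no such sets, System does the following for $k=1,\dots,n$. It activates its $k$-th process and waits until $\theta(X)$ holds; let $X_k$ be the value of $X$ at that moment. It then deactivates the process and waits until $X$ is empty. The sets $X_k$ obtained in this way are pairwise disjoint. So one of the waits lasts forever, and then $\varphi$ holds in the limit.

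The first problem is therefore undecidable by Lemma~\ref{lem:packing}. By~\eqref{eq:mirror}, it reduces to the complement of the second.
\end{proof}

\section{Conclusion}

On definable classes of architectures, there are only two obstacles to deciding synthesis for \Full: an undecidable satisfiability problem, and an unbounded interface. The contrast between partitioned and shared processes is the simplest instance of the second.

Three questions remain. First, our algorithm terminates by Kruskal's theorem, and we give no bound on its running time or on the size of the architectures it examines. Second, for first order specifications we have not classified the classes with a bounded interface and unbounded clique-width. Third, the proof of Theorem~\ref{th:mixed} relies on branching, and we do not know whether mixed quantification is decidable when both networks are paths.

\end{document}
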